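# A Necessary and Sufficient Condition for Nonempty, Uniformly Bounded Solution Sets of Strictly Feasible Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen and Han proved that a strictly feasible semidefinite complementarity problem with a continuous $P_*$-mapping $F$ has a nonempty bounded solution set. We obtain this conclusion, with an explicit bound, from an inequality on the eigenvalues of the matrix products $(X-Z)(F(X)-F(Z))$. The inequality is strictly weaker than the $P_*$-property, and it admits nonmonotone linear mappings even on a single matrix block. Our main result is that it is also necessary for a uniform version of the conclusion. A continuous $F$ satisfies it if and only if all strictly feasible translates $F(\cdot+C)+Q$ are solvable and a weighted size of their solution pairs is bounded in terms of the complementarity gap of a strictly feasible point alone. Neither direction has constants that depend on the dimension. For bounds proportional to the gap, the constants in both directions are optimal.

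**Keywords:** Semidefinite Complementarity Problem, Spectral $P_*$-Mapping, Strict Feasibility, Nonemptiness, Uniform Boundedness

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric block-diagonal $n\times n$ matrices with $m$ blocks of fixed sizes $n_1,\dots,n_m$. It carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm $\|X\|$. We write $X_j$ for the $j$-th block of $X$, and $X\succeq0$ ($X\succ0$) when $X$ is positive semidefinite (definite). Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem SDCP$(F)$ asks for $X\in\mathbb S$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0. \tag{1.1}$$

A point $X^0$ is *strictly feasible* if $X^0\succeq0$ and $F(X^0)\succ0$. Its *gap* is $\langle X^0,F(X^0)\rangle$.

The problem goes back to Kojima, Shindoh and Hara [1], and its existence theory is modelled on that for the nonnegative orthant. There, $P_*$-matrices were introduced in [2] and identified with sufficient matrices by Väliaho [3]; a further characterization appears in [4]. Exceptional families of elements [5] [6] show that strict feasibility implies solvability for nonlinear $P_*$-mappings, and for the larger quasi-$P_*$ and $P(\tau,\alpha,\beta)$ classes of Zhao and Isac [7]. The relation between strict feasibility and boundedness is studied in [8] [9].

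Zhang [10] adapted exceptional families to (1.1). Building on that work, Chen, Chen and Han [11] proved that the solution set is nonempty and bounded when $F$ is a continuous $P_*$-mapping and a strictly feasible point exists. Their hypothesis, like the Cartesian conditions of [12] [13], uses one inner product per block. For a single block it is therefore just monotonicity. The $P$- and $P_0$-properties of [14] [15] [16] do look inside a block, and their behaviour under cone automorphisms is studied in [17]. However, the nonlinear existence theorems in [15] [16] need an $R_0$-type assumption, which strict feasibility does not supply.

Inequality (3.15) of [11] gives more than boundedness. If $\gamma$ is the $P_*$-constant, it implies that every solution $X$ and every strictly feasible $X^0$ satisfy

$$d_F(X,X^0):=\langle X,F(X^0)\rangle+\langle X^0,F(X)\rangle\le(1+\gamma)\langle X^0,F(X^0)\rangle. \tag{1.2}$$

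The left side is a weighted size of the solution pair $(X,F(X))$. The same constant works for all *translates*

$$F_{C,Q}(X)=F(X+C)+Q,\qquad C,Q\in\mathbb S.$$

To record this uniformity, define for $t\ge0$

$$\omega_F(t)=\sup d_{F_{C,Q}}(X,X^0). \tag{1.3}$$

The supremum is over all $C,Q$, all solutions $X$ of SDCP$(F_{C,Q})$, and all strictly feasible points $X^0$ of that problem with gap at most $t$. By *uniform boundedness* we mean finiteness of $\omega_F$.

Here we determine all continuous mappings for which the theorem of [11] holds in this uniform form. They are the *spectral $P_*$-mappings* of Definition 2.2. Theorems 3.1 and 3.2 prove sufficiency, and the first of them also contains the block forms of the existence results of [7]. Theorem 3.3 proves necessity, assuming only that $\omega_F$ is finite at one positive argument. We know of no such converse in the literature, even for the orthant.

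Three classical ideas enter the proofs: minimization of a norm over a group orbit, due to Kempf and Ness [18]; Minty's parametrization of a graph by $X+F(X)$ [19]; and the proof of invariance of domain from Borsuk's theorem [20].

Section 2 contains the definitions and the quoted results. Section 3 proves the theorems and gives examples on their scope and sharpness. Section 4 concludes.

## 2. Preliminaries

We begin with two groups of elementary matrix facts.

**Proposition 2.1** *If $X,Y\succeq0$, then $XY$ has real nonnegative eigenvalues, $\langle X,Y\rangle\ge\lambda_{\min}(Y)\|X\|$, and $\|X-Y\|\le\|X+Y\|$. Every $A\in\mathbb S$ equals $A_+-A_-$, where $A_\pm\in\mathbb S$, $A_\pm\succeq0$ and $A_+A_-=0$. Moreover, $\|A_+\|+\|A_-\|\le\sqrt2\,\|A\|$.*

Let $G$ be an invertible matrix with the given block structure. The *scaling* by $G$ is the map

$$(A,B)\mapsto(GAG^{\mathrm T},\,G^{-\mathrm T}BG^{-1})$$

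on $\mathbb S\times\mathbb S$. Let $\mathcal O(A,B)$ be the set of all scalings of $(A,B)$, and let $\overline{\mathcal O}(A,B)$ be its closure. Scaling the graph of $F$ gives the graph of

$$F^G(X)=G^{-\mathrm T}F(G^{-1}XG^{-\mathrm T})G^{-1}.$$

Since scaling replaces $AB$ by $GABG^{-1}$, we have the following.

**Proposition 2.2** *Scaling preserves the semidefiniteness and definiteness of each member of a pair. The set $\overline{\mathcal O}(A,B)$ is invariant under scaling, and both $\langle A',B'\rangle$ and the characteristic polynomial of $A'B'$ are constant for $(A',B')$ in it. Solutions, strictly feasible points and translates for $F$ correspond to those for $F^G$, and $\omega_{F^G}=\omega_F$.*

We next recall the hypothesis of [11] and define its replacement.

**Definition 2.1** [11] *$F$ is a $P_*$-mapping with constant $\gamma\ge0$ if, for all $X,Z\in\mathbb S$, the differences $A=X-Z$ and $B=F(X)-F(Z)$ satisfy*

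$$\langle A,B\rangle+\gamma\sum_{j=1}^m\max\{\langle A_j,B_j\rangle,0\}\ge0. \tag{2.1}$$

For $A,B\in\mathbb S$, let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of the ordinary product $AB$, and put

$$p(A,B)=\frac12\sum_{i=1}^n\big(|\lambda_i|+\operatorname{Re}\lambda_i\big). \tag{2.2}$$

This quantity is invariant under scaling. When the spectrum is real, it is the sum of the positive eigenvalues.

**Definition 2.2** *Let $\gamma,\beta\ge0$. We call $F$ a spectral $P_*(\gamma,\beta)$-mapping if, for all $X,Z\in\mathbb S$,*

$$\langle X-Z,F(X)-F(Z)\rangle+\gamma\,p\big(X-Z,F(X)-F(Z)\big)\ge-\beta. \tag{2.3}$$

*It is a spectral $P_*$-mapping if this holds for some $\gamma,\beta\ge 0$.*

A weaker condition will be enough for existence.

**Definition 2.3** *$F$ is a spectral quasi-$P_*$-mapping if there are $\gamma,\beta\ge0$ and $0\le\alpha<1$ such that*

$$\langle F(Z),X-Z\rangle\le\gamma\,p\big(X-Z,F(X)-F(Z)\big)+\beta\|X-Z\|^\alpha \tag{2.4}$$

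*whenever $X,Z\succeq0$ and $\langle F(X),X-Z\rangle<0$.*

With $t_j=\langle X_j-Z_j,F_j(X)-F_j(Z)\rangle$, $\tau,\beta\ge0$ and $0\le\alpha<1$, the block forms of the quasi-$P_*$ and $P(\tau,\alpha,\beta)$ conditions of [7] are, respectively,

$$\langle F(Z),X-Z\rangle>\tau\sum_j\max\{t_j,0\}\ \Longrightarrow\ \langle F(X),X-Z\rangle\ge0, \tag{2.5}$$

$$(1+\tau)\max_jt_j+\min_jt_j\ge-\beta\|X-Z\|^\alpha. \tag{2.6}$$

**Proposition 2.3** *A $P_*$-mapping with constant $\gamma$ is a spectral $P_*(\gamma,0)$-mapping, and the converse holds if all blocks have size one. Every spectral $P_*$-mapping is a spectral quasi-$P_*$-mapping. So is every mapping that satisfies (2.5) for all distinct $X,Z\succeq0$, and likewise for (2.6).*

**Proof.** The spectrum of $AB$ consists of the spectra of the $A_jB_j$, and $(|z|+\operatorname{Re}z)/2\ge\max\{\operatorname{Re}z,0\}$. Hence

$$p(A,B)\ge\sum_j\max\{\langle A_j,B_j\rangle,0\},$$

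with equality when all blocks have size one. This proves the first assertion and the assertion about (2.5).

Now let $A=X-Z$ and $B=F(X)-F(Z)$. If $\langle F(X),A\rangle<0$, then $\langle F(Z),A\rangle<-\langle A,B\rangle$. Under (2.3), this gives (2.4) with $\alpha=0$. Under (2.6), we use

$$-\langle A,B\rangle\le-m\min_jt_j\le m(1+\tau)p(A,B)+m\beta\|A\|^\alpha.\qquad∎$$

We quote two topological results.

**Theorem 2.1** (Hartman–Stampacchia [21]) *If $\mathcal K\subset\mathbb S$ is nonempty, compact and convex, and $F$ is continuous on $\mathcal K$, then some $X\in\mathcal K$ satisfies $\langle F(X),Z-X\rangle\ge0$ for all $Z\in\mathcal K$.*

**Theorem 2.2** (Borsuk's theorem with homotopy invariance of degree; see [20], Sections 3 and 4) *Let $\mathcal B\subset\mathbb S$ be a closed ball of positive radius centred at $0$. Let $h_s:\mathcal B\to\mathbb S$, $0\le s\le1$, be a continuous homotopy with no zero on $\partial\mathcal B$. If $h_1$ is odd, then $h_0(\mathcal B)$ contains a neighbourhood of $0$.*

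## 3. Main Result

The theorems rest on three lemmas about pairs of matrices. The first expresses $p$ through scalings.

**Lemma 3.1** *For all $A,B\in\mathbb S$,*

$$p(A,B)=\tfrac14\inf\big\{\|A'+B'\|^2:(A',B')\in\mathcal O(A,B)\big\}. \tag{3.1}$$

**Proof.** On $\overline{\mathcal O}(A,B)$ we have

$$\|A'+B'\|^2=\|A'\|^2+\|B'\|^2+2\langle A,B\rangle.$$

The infimum is therefore attained at some $(A_*,B_*)\in\overline{\mathcal O}(A,B)$. Scale this pair by $e^{sH}$, where $H\in\mathbb S$, and differentiate at $s=0$. We get $4\langle H,A_*^2-B_*^2\rangle=0$ for every $H$, so $A_*^2=B_*^2$.

For $N=A_*B_*$ it follows that $NN^{\mathrm T}=A_*^4=B_*^4=N^{\mathrm T}N$. Thus $N$ is normal, and the moduli of its eigenvalues are the eigenvalues of $A_*^2$. By Proposition 2.2, $N$ has the same eigenvalues $\lambda_i$ as $AB$. Hence $\|A_*\|^2=\|B_*\|^2=\sum_i|\lambda_i|$, and

$$\|A_*+B_*\|^2=2\sum_i|\lambda_i|+2\sum_i\operatorname{Re}\lambda_i=4p(A,B).\qquad∎$$

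**Lemma 3.2** *If $X,X',Y,Y'\succeq0$, then*

$$p(X-X',Y-Y')\le\langle X,Y\rangle+\langle X',Y'\rangle. \tag{3.2}$$

**Proof.** Put $A=X-X'$, $B=Y-Y'$, $U=X+X'$ and $V=Y+Y'$. Proposition 2.1 gives $\|A\|\le\|U\|$ and $\|B\|\le\|V\|$, so

$$\|A+B\|^2-2\langle A,B\rangle\le\|U+V\|^2-2\langle U,V\rangle.$$

The same inequality holds after any common scaling of $(X,Y)$ and $(X',Y')$. Taking infima and using Lemma 3.1, we obtain

$$4p(A,B)-2\langle A,B\rangle\le4p(U,V)-2\langle U,V\rangle.$$

The eigenvalues of $UV$ are nonnegative, so $p(U,V)=\langle U,V\rangle$. Therefore $p(A,B)\le\frac12(\langle A,B\rangle+\langle U,V\rangle)$, which is (3.2). ∎

The third lemma is the key to necessity. It writes a pair as the difference of a complementary pair and a strictly feasible pair with controlled gap.

**Lemma 3.3** *Suppose that $A+B\prec0$ or $A+B=0$, and let $t>\frac14\|A+B\|^2$. Then there are $X,Y,X^0\succeq0$ and $Y^0\succ0$ in $\mathbb S$ with*

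$$A=X-X^0,\qquad B=Y-Y^0,\qquad\langle X,Y\rangle=0,\qquad\langle X^0,Y^0\rangle<t. \tag{3.3}$$

**Proof.** If $A+B=0$, let $P$ be the orthogonal projector onto $\ker A_+$, and take

$$X=A_+,\qquad X^0=A_-,\qquad Y=A_-+\delta P,\qquad Y^0=A_++\delta P.$$

Then $\langle X^0,Y^0\rangle=\delta\operatorname{tr}A_-$, and all requirements hold for small $\delta>0$.

Now assume $A+B\prec0$. Let $\mathcal U$ be the set of pairs that have a representation as in the lemma with, in addition, $X^0\succ0$. This set is invariant under scaling. It is also open, because we may perturb $X^0,Y^0$ while keeping $X,Y$ fixed. It therefore suffices to find one point of $\overline{\mathcal O}(A,B)$ in $\mathcal U$.

*Choice of the point.* Write the elements of $\overline{\mathcal O}(A,B)$ as $(W-R,\,-W-R)$. The number $\|R\|^2-\|W\|^2=\langle A,B\rangle$ is constant, and the original pair has $R=R_0:=-(A+B)/2\succ0$. For $0<\mu<1$ and $R\succ0$, set

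$$f(R)=\|R\|^2-2\mu\log\det R.$$

Since $\log x\le x$, we have $f(R)\ge(1-\mu)\|R\|^2$. Fix $\mu$ so small that $f(R_0)<(1-\mu)t$.

The sublevel sets of $f$ are compact subsets of the open cone, and $\|R\|$ determines $\|W\|$. So $f$ attains its minimum among the elements of $\overline{\mathcal O}(A,B)$ with $R\succ0$. From now on $R,W$ denote a minimizer. In particular, $\|R\|^2<t$.

*Structure of the minimizer.* Put

$$T=\tfrac12(R-\mu R^{-1}),\qquad D=\tfrac12(R+\mu R^{-1})=(T^2+\mu I)^{1/2}.$$

Then $R=D+T$ and $\nabla f(R)=4T$. Under scaling by $e^{sH}$, the derivative of $R$ at $s=0$ is $-(HW+WH)$. Minimality gives $\langle H,TW+WT\rangle=0$ for all $H\in\mathbb S$, that is,

$$TW=-WT. \tag{3.4}$$

Hence $T^2$ commutes with $W$, and $D$ commutes with both $T$ and $W$.

If symmetric matrices $N,N'$ satisfy $TN=N'T$, then $T\varphi(N)=\varphi(N')T$ for every real function $\varphi$ defined on their spectra, by polynomial interpolation. Thus (3.4) gives $TW_\pm=W_\mp T$, and then

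$$T(D+W_\pm)^{a}=(D+W_\mp)^{a}\,T\qquad(a\in\mathbb R).$$

The matrix

$$K=(D+W_-)^{1/2}(D+W_+)^{-1/2}$$

is a product of commuting positive definite elements of $\mathbb S$. It commutes with $D$ and satisfies $TK=K^{-1}T$. Consequently $KTK=K^{-1}TK^{-1}=T$.

*The representation.* Define

$$X^0=KRK=K^2D+T,\qquad Y^0=K^{-1}RK^{-1}=K^{-2}D+T.$$

Both matrices are positive definite, and $\langle X^0,Y^0\rangle=\|R\|^2<t$. Computing in a common eigenbasis of $D$ and $W$, we find

$$\begin{aligned}X&:=X^0+W-R=K^2D+W-D=W_+^2(D+W_+)^{-1},\\ Y&:=Y^0-W-R=K^{-2}D-W-D=W_-^2(D+W_-)^{-1}.\end{aligned}$$

So $X,Y\succeq0$ and $XY=0$. Hence $(W-R,-W-R)\in\mathcal U$. ∎

We turn to the theorems, starting with nonemptiness.

**Theorem 3.1** *If $F$ is a continuous spectral quasi-$P_*$-mapping and SDCP$(F)$ has a strictly feasible point, then SDCP$(F)$ has a solution.*

**Proof.** By continuity, we may add a small positive multiple of $I$ to the strictly feasible point $X^0$ and assume $X^0\succ0$. Scaling by $(X^0)^{-1/2}$ preserves Definition 2.3, with a possibly different $\beta$. We may thus assume $X^0=I$ and $Y^0:=F(I)\succ0$.

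For $r>0$, apply Theorem 2.1 to $\mathcal K_r=\{Z\succeq0:\|Z-I\|\le r\}$. The resulting point $X$ minimizes the linear function $\langle F(X),\cdot\rangle$ on $\mathcal K_r$, and $I$ is a Slater point. Put $A=X-I$. The optimality conditions give $\mu\ge0$ and $U\succeq0$ with

$$F(X)+\mu A=U,\qquad\langle X,U\rangle=0,\qquad\mu(r-\|A\|)=0. \tag{3.5}$$

If $\mu=0$, then $X$ solves (1.1).

Suppose $\mu>0$. Then $\|A\|=r$ and $\langle F(X),A\rangle=-\operatorname{tr}U-\mu r^2<0$, so (2.4) applies with $Z=I$. We have

$$A=A_+-A_-,\qquad F(X)-Y^0=(U+\mu A_-)-(Y^0+\mu A_+).$$

Since $X\succeq0$, we also have $A_+\preceq X$ and $A_-\preceq I$. Lemma 3.2 yields

$$p(A,F(X)-Y^0)\le\langle A_+,U\rangle+\langle A_-,Y^0\rangle\le\operatorname{tr}Y^0.$$

Inserting this into (2.4), we get

$$\lambda_{\min}(Y^0)(r-\sqrt n)\le\langle Y^0,X\rangle\le(1+\gamma)\operatorname{tr}Y^0+\beta r^\alpha.$$

As $\alpha<1$, this fails for large $r$. For such $r$ we must have $\mu=0$. ∎

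**Theorem 3.2** *Let $F$ be a continuous spectral $P_*(\gamma,\beta)$-mapping, and let $X^0$ be strictly feasible. Then the solution set of SDCP$(F)$ is nonempty and compact, and every solution $X$ satisfies*

$$\lambda_{\min}\big(F(X^0)\big)\|X\|\le d_F(X,X^0)\le(1+\gamma)\langle X^0,F(X^0)\rangle+\beta. \tag{3.6}$$

**Proof.** A solution exists by Proposition 2.3 and Theorem 3.1. Let $X$ be any solution and let $g$ be the gap of $X^0$. Put $A=X-X^0$ and $B=F(X)-F(X^0)$. Then $\langle A,B\rangle=g-d_F(X,X^0)$, and $p(A,B)\le g$ by Lemma 3.2. So (2.3) gives the second inequality in (3.6). The first follows from Proposition 2.1. The solution set is therefore bounded, and it is closed by continuity. ∎

By Proposition 2.3, this contains both theorems of [11]. We now prove the converse.

**Theorem 3.3** *Let $F:\mathbb S\to\mathbb S$ be continuous.*

*(i) If $\omega_F(\varepsilon)\le M<\infty$ for some $\varepsilon>0$, then $F$ is a spectral $P_*(\gamma,\beta)$-mapping with $\gamma=3+4M/\varepsilon$ and $\beta=8(M+\varepsilon)$.*

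*(ii) If $c\ge1$ and $\omega_F(t)\le ct$ for all $t\ge0$, then $F$ is a spectral $P_*(2c-1,0)$-mapping.*

**Proof.** The hypothesis of (ii) implies that of (i) with $\varepsilon=1$ and $M=c$, so $\varepsilon$ and $M$ are available in both cases. Put $\kappa=\sqrt{M+\varepsilon}$ and

$$\Phi(Z)=\tfrac12\big(Z+F(Z)\big),\qquad\Psi(Z)=\tfrac12\big(Z-F(Z)\big).$$

For $Z,Z'\in\mathbb S$, write

$$A=Z-Z',\quad B=F(Z)-F(Z'),\quad E=\Phi(Z)-\Phi(Z'),\quad W=\Psi(Z)-\Psi(Z').$$

Then $A=E+W$, $E=(A+B)/2$ and $\langle A,B\rangle=\|E\|^2-\|W\|^2$. Below, "definite" means positive or negative definite.

*Step 1. Estimates when $E$ is zero or definite.* After exchanging $Z$ and $Z'$ if necessary, we have $E=0$ or $E\prec0$. For $t>\|E\|^2$, take $X,Y,X^0,Y^0$ from Lemma 3.3 and set

$$C=Z-X=Z'-X^0,\qquad Q=Y-F(Z)=Y^0-F(Z').$$

Then $F_{C,Q}(X)=Y$ and $F_{C,Q}(X^0)=Y^0$. So $X$ solves SDCP$(F_{C,Q})$, and $X^0$ is strictly feasible for it with gap $g<t$. Hence

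$$\|W\|^2-\|E\|^2=-\langle A,B\rangle=d_{F_{C,Q}}(X,X^0)-g\le\omega_F(g)-g.$$

Choosing $t=\varepsilon$ shows that

$$\|W\|\le\kappa\quad\text{if $E$ is zero or definite and }\|E\|<\sqrt\varepsilon. \tag{3.7}$$

In case (ii) we have $\omega_F(g)-g\le(c-1)t$. Letting $t\downarrow\|E\|^2$ gives

$$\|W\|\le\sqrt c\,\|E\|\quad\text{if $E$ is zero or definite.} \tag{3.8}$$

*Step 2. The mapping $\Phi$ is onto.* By (3.7), two points with the same image under $\Phi$ are at distance at most $\kappa$. Fix $Z$. On the ball $\|U\|\le2\kappa$, the homotopy

$$h_s(U)=\Phi(Z+U)-\Phi(Z-sU),\qquad0\le s\le1,$$

therefore has no zero on the boundary, and $h_1$ is odd. By Theorem 2.2, the range $\Omega=\Phi(\mathbb S)$ contains a neighbourhood of $\Phi(Z)$. Thus $\Omega$ is open.

Let $P\in\Omega$ and $H\succ0$. The set $\{s\in\mathbb R:P+sH\in\Omega\}$ is nonempty and open. To see that it is closed, suppose $\Phi(Z_k)=P+s_kH$ and $s_k\to s$. For large $k,l$, (3.7) gives $\|Z_k-Z_l\|\le\kappa+\sqrt\varepsilon$. So $(Z_k)$ has a cluster point, which $\Phi$ maps to $P+sH$.

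It follows that $\Omega$ is invariant under adding and subtracting positive definite matrices. Every element of $\mathbb S$ is a difference of two such matrices, so $\Omega=\mathbb S$.

*Step 3. Arbitrary $Z,Z'$.* For $\delta>0$, put $E_1=E_++\delta I$ and $E_2=E_-+\delta I$. Consider the polygonal path

$$\Phi(Z')\ \longrightarrow\ \Phi(Z')+E_1\ \longrightarrow\ \Phi(Z')+E_1-E_2=\Phi(Z).$$

Both segments have definite directions, and every point on them has a preimage by Step 2.

In case (i), divide the $i$-th segment into $\lfloor\|E_i\|/\sqrt\varepsilon\rfloor+1$ equal parts. Choose preimages of the division points, taking $Z'$ and $Z$ at the two ends. Apply (3.7) to consecutive preimages, add the inequalities, and let $\delta\downarrow0$. With Proposition 2.1, this gives

$$\|W\|\le\kappa\big(2+\sqrt{2/\varepsilon}\,\|E\|\big),\qquad\text{so}\qquad\|W\|^2\le8\kappa^2+\frac{4\kappa^2}{\varepsilon}\|E\|^2.$$

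In case (ii), choose a preimage of the middle vertex, apply (3.8) twice, and let $\delta\downarrow0$. This gives

$$\|W\|\le\sqrt c\,\big(\|E_+\|+\|E_-\|\big)\le\sqrt{2c}\,\|E\|.$$

In either case, with the constants $\gamma,\beta$ stated in the theorem,

$$-\langle A,B\rangle=\|W\|^2-\|E\|^2\le\frac\gamma4\|A+B\|^2+\beta. \tag{3.9}$$

*Step 4. Scaling.* Since $\omega_{F^G}=\omega_F$, Steps 1–3 apply to every $F^G$ with the same constants. Thus (3.9) holds for every scaling of $(A,B)$, and its left side does not change. Taking the infimum and using Lemma 3.1, we obtain $-\langle A,B\rangle\le\gamma\,p(A,B)+\beta$. ∎

Together, the last two theorems give the characterization.

**Theorem 3.4** *For a continuous $F:\mathbb S\to\mathbb S$, the following are equivalent.*

*(a) $F$ is a spectral $P_*$-mapping.*

*(b) Every strictly feasible problem SDCP$(F_{C,Q})$ has a nonempty compact solution set, and there are constants $c,b$ with $\omega_F(t)\le ct+b$ for all $t\ge0$.*

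*(c) $\omega_F(\varepsilon)<\infty$ for some $\varepsilon>0$.*

*Moreover, (b) holds with $b=0$ if and only if (a) holds with $\beta=0$. In that case the least admissible constants $c_F\ge1$ and $\gamma_F\ge0$ satisfy*

$$c_F\le1+\gamma_F\le2c_F. \tag{3.10}$$

**Proof.** Condition (2.3) is unchanged by translation. Hence Theorem 3.2 shows that (a) implies (b), with $c=1+\gamma$ and $b=\beta$. Clearly (b) implies (c), and (c) implies (a) by Theorem 3.3(i). The remaining assertions follow from Theorem 3.2 and Theorem 3.3(ii). ∎

In particular, uniform boundedness alone forces every strictly feasible translate to be solvable. When all blocks have size one, Theorem 3.4 says that the classical continuous $P_*$-mappings are exactly the continuous mappings whose translates obey a common estimate of the form (1.2). The first example shows that this is false as soon as one block is larger.

**Example 3.1** (The class is strictly larger, even with $\beta=0$.) Write

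$$[s,u,v]=\begin{pmatrix}s+u&v\\v&s-u\end{pmatrix},\qquad L_0[s,u,v]=[-s/9-u,\ s+u,\ v].$$

For $A=[s,u,v]$ we have $\sigma:=\langle A,L_0A\rangle=2(u^2+v^2-s^2/9)$. Suppose $\sigma<0$. Then $|u|<|s|/3$ and $|\sigma|\le2s^2/9$. Also

$$\det A\ge\tfrac89s^2,\qquad\det L_0A\le\big(\tfrac49s\big)^2-\big(\tfrac23s\big)^2=-\tfrac{20}{81}s^2.$$

So the product of $A$ and $L_0A$ has one positive and one negative eigenvalue. The positive one, $\lambda$, satisfies

$$\lambda(\lambda+|\sigma|)\ge\tfrac{160}{729}s^4>2\sigma^2.$$

Hence $p(A,L_0A)=\lambda>|\sigma|$, and $L_0$ is a spectral $P_*(1,0)$-mapping.

Now let $n_1\ge2$. Define $L(X)$ by applying $L_0$ to the leading $2\times2$ submatrix of $X$ and setting all other entries to zero. The nonzero eigenvalues of $XL(X)$ are those of the corresponding $2\times2$ product. Thus $F=L+Q$ is a spectral $P_*(1,0)$-mapping for every $Q$.

For $D=\operatorname{diag}(1,1,0,\dots,0)$ we have $\langle D,L(D)\rangle=-2/9$, so $L$ is not copositive. Taking $Z=0$ and $X=tD$ with $t$ large shows that $F$ violates (2.1) and (2.6) for every choice of constants. It also violates (2.5) if $\langle Q,D\rangle>0$. If $n\ge3$, the nonzero matrix $\operatorname{diag}(0,\dots,0,1)$ solves SDCP$(L)$, so the $R_0$-property fails too.

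On the other hand, $L(\operatorname{diag}(0,2,0,\dots,0))=\frac89D$. For $n\ge3$, SDCP$(F)$ is therefore strictly feasible whenever the trailing $(n-2)\times(n-2)$ submatrix of $Q$ is positive definite. Theorem 3.2 applies to all these problems.

**Example 3.2** (Both inequalities in (3.10) are attained.) Let $c\ge1$, take blocks of size one, and identify diagonal matrices with vectors.

First let $F(x)=(cx_2,\,1-x_1)$. For a difference $a$ of arguments, the coordinate products are $ca_1a_2$ and $-a_1a_2$, so $\gamma_F\le c-1$. The point $x=(1,0)$ is a solution, $x^0=(0,1)$ is strictly feasible with gap $1$, and $d_F(x,x^0)=c$. Hence $c_F=1+\gamma_F=c$.

Next let $F(x)=\big(x_1,\ x_2,\ x_3+2\sqrt c\,(x_1-x_2)\big)$. For any translate, take a solution $x$ and a strictly feasible point $x^0$, with images $y,y^0$ and gap $g=\langle x^0,y^0\rangle$. Put $a=x-x^0$ and $b=y-y^0$. For $i=1,2$ we have $a_i=b_i$ and $\min\{x_i,y_i\}=0$, so $a_i\le0$ and $a_i^2\le x_i^0y_i^0$. Consequently

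$$a_3b_3\ge-c(a_1-a_2)^2\ge-c(a_1^2+a_2^2).$$

It follows that $\langle x,y^0\rangle+\langle x^0,y\rangle=g-\langle a,b\rangle\le cg$, so $c_F\le c$. However, the difference $a=(1,-1,-2\sqrt c)$ gives the coordinate products $1,1,-4c$, which forces $1+\gamma_F\ge2c$. Hence $1+\gamma_F=2c_F=2c$.

**Example 3.3** (The symmetrized product cannot be used.) One might try to replace $AB$ in (2.2) by $J=(AB+BA)/2$. Existence then fails for every $\gamma>0$. On a single $2\times2$ block, with $0<k<\frac12$, let

$$F\begin{pmatrix}x&y\\y&z\end{pmatrix}=\begin{pmatrix}ky-1&y\\y&z\end{pmatrix}.$$

For a difference of arguments with entries $x,y,z$, we have

$$\sigma:=\operatorname{tr}J=kxy+2y^2+z^2,\qquad2J_{12}=xy+ky^2+2yz.$$

If $\sigma<0$, then $|\sigma|\le k|xy|$ and $|ky^2+2yz|\le2y^2+z^2<k|xy|$. Therefore

$$\lambda_{\max}(J)\ge\frac\sigma2+|J_{12}|\ge\frac{1-2k}{2k}|\sigma|.$$

Thus $\sigma+\gamma\operatorname{tr}J_+\ge0$ always holds with $\gamma=2k/(1-2k)$, and this $\gamma$ can be any positive number.

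The point with $x=1$, $y=2/k$ and $z>y^2$ is strictly feasible. Yet $X\succeq0$ and $F(X)\succeq0$ force $ky\ge1$, and then $\langle X,F(X)\rangle=x(ky-1)+2y^2+z^2>0$. So there is no solution.

**Remark 3.1** Neither the constant $\beta$ nor the uniformity can be removed from Theorem 3.4. On $\mathbb R$, the function $x+2\sin x$ is a spectral $P_*(0,4)$-mapping. It is not monotone, so it is not spectral $P_*(\gamma,0)$ for any $\gamma$. The function $-x$ is not a spectral $P_*$-mapping, although each of its strictly feasible translates $q-x$, $q>0$, has the nonempty compact solution set $\{0,q\}$.

## 4. Conclusion

For continuous mappings, the blockwise $P_*$-hypothesis of [11] can be weakened to the eigenvalue condition (2.3). Strict feasibility then gives a nonempty compact solution set and the bound (3.6), while existence alone holds under the still weaker condition (2.4). Condition (2.3) is also necessary once the bound is required uniformly over translates, in the sense of (1.3), so the uniform theorem extends to no larger class of continuous mappings. For bounds proportional to the gap, the best bound constant determines the best $1+\gamma$ up to a factor of two, and this factor is attained.
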